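# On the Cost of Few Rounds in User-Level Sparse Linear Regression with Shuffled Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ users holds $m$ samples, $k$-sparse linear regression in dimension $d$ can be solved under shuffled differential privacy (SDP) at nearly the central-model rate, provided that a single user can detect every nonzero coefficient. This paper studies the problem without that condition and with an unknown design covariance. The error then has a floor that is set by the number of rounds. For robust SDP protocols with a fixed number $T<k$ of sequential rounds, the minimax $\ell_2$ error is

$$\widetilde\Theta\left(\min\Big\{\sqrt{\frac km},\ \frac{\sqrt{dk}}{n\sqrt m\,\epsilon}\Big\}+\Big(\frac km\Big)^{(T+1)/2}\right)$$

whenever $\widetilde\Omega(k)\le m\le d$ and $\sqrt m\le n\epsilon\le d/k^{3/2}$. In particular, one round cannot remove a bias of order $k/m$, and the known one-round lower bound is too small by a factor as large as $\sqrt{d/m}$. For polylogarithmic $k$, our bounds also match for all larger $n$. The same results hold under local privacy with $\sqrt n\,\epsilon$ in place of $n\epsilon$.

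## 1 Introduction

Without a trusted curator, the error of private sparse regression typically grows polynomially with the dimension, both in the local model (Zhu et al., 2024) and in the robust shuffled model (Zhang et al., 2026). Giving each user many samples offers a way around this. Ma et al. (2024) and Zhang et al. (2026) let users vote for the support and then solve a $k$-dimensional problem. These protocols need a *beta-min* condition, meaning that every nonzero coefficient is visible in one user's data.

Much less is known for arbitrary sparse vectors. For non-interactive user-level SDP, Zhang et al. (2026, Theorem 5) prove a lower bound with privacy term $\sqrt{dk}/(n\sqrt m\,\epsilon)$ and give no upper bound. This term suggests that the error keeps falling as users are added. Is it attainable, and how much interaction does that take?

We show that any fixed number of rounds can fall short of it by a polynomial factor. For example, take $k=11$, $m=d^{1/10}$, $n=d$ and $\epsilon=1$. The known lower bound is $d^{-11/20}$. Up to logarithms, the optimal error with $T\le10$ rounds is $d^{-(T+1)/20}$, so ten rounds are necessary and sufficient to reach it.

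**Table 1.** Error under user-level SDP, without logarithmic factors. The last two rows are stated for fixed $T$ and $\sqrt d\le n\epsilon\le d/k^{3/2}$.

| Rounds | Upper bound | Lower bound | Source |
|---|---|---|---|
| Interactive | $\sqrt{\frac{k}{nm}}+\frac{k}{n\sqrt m\epsilon}$, under beta-min | $\sqrt{\frac{k}{nm}}+\frac{k}{n\sqrt m\epsilon}$ | Zhang et al. (2026) |
| 1 | – | $\sqrt{\frac{k}{nm}}+\frac{\sqrt{dk}}{n\sqrt m\epsilon}$, if $n^{3/2}\epsilon^2\gtrsim dk$ | Zhang et al. (2026) |
| 1 | $\frac{\sqrt{dk}}{n\sqrt m\epsilon}+\frac km$ | matching | **This work** |
| $T$ | $\frac{\sqrt{dk}}{n\sqrt m\epsilon}+(\frac km)^{(T+1)/2}$ | matching | **This work** |

We make three contributions.

- **A lower bound that counts rounds.** It holds for well-conditioned Gaussian designs and any number of messages. The usual reduction to pan-privacy loses track of rounds, so we analyze each round directly, changing one entry of the covariance matrix at a time.
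- **A matching protocol.** It needs no beta-min condition and no sparsity of the covariance or its inverse.
- **The number of rounds needed.** In the range of Table 1, the floor drops below $\sqrt{dk}/(n\sqrt m\epsilon)$ exactly when $T\ge\log(n^2\epsilon^2/d)/\log(m/k)$.

## 2 Related Work

The closest work is Zhang et al. (2026), whose setting we adopt. Under user-level local privacy, Ma et al. (2024) study sparse regression with a beta-min condition, and Kent et al. (2024) study sparse means. Our one-round lemma builds on Balcer et al. (2021), who exploit robustness through users with null data, and on the hybrid and orthogonality argument of Cheu and Ullman (2021). Some robustness is needed for such bounds, since one shuffle can securely evaluate any finite function (Bitansky et al., 2025).

Joseph et al. (2020) separate rounds of local privacy by pointer chasing. Auddy et al. (2026) encode regression coefficients in a covariance to show that interaction helps in private vertical federation. Our hard distribution draws on pointer chasing, on the tridiagonal quadratics of optimization lower bounds (Arjevani and Shamir, 2015), and on the difficulty of finding one correlated pair (Dagan and Shamir, 2018). Perturbing the covariance and the coefficients together also underlies the $k\log d/m$ lower bound of Cai and Guo (2017) for confidence intervals.

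Our protocol adapts the debiasing of Javanmard and Montanari (2014). Without privacy, Lee et al. (2017) average debiased Lassos and bound the remaining $\ell_2$ bias by $O(k^{3/2}\log d/m)$. Wang et al. (2017) and Jordan et al. (2019) reduce the error geometrically over several rounds. We show that privacy makes such a geometric decay unavoidable, and we identify its ratio.

## 3 Preliminaries

**Notations.** Let $L=\log(nd/\delta)$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They depend only on the constant $K$ below and may change between lines. For fixed $T$, $\widetilde\Theta$ hides powers of $L$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ (Vershynin, 2018).

### 3.1 Differential Privacy

A *record* consists of all $m$ samples of one user. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(Z)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(Z')\in E]+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one record.

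**Definition 1 ($T$-round protocol).** The users are split into $T$ disjoint groups. In round $t$, each user in group $t$ applies a randomizer to their record. The randomizer may depend on the user's index and on the *history*, which consists of the public randomness and the analyzer's earlier views. We require one of the following for every history.

- *Robust SDP.* The analyzer sees the multiset of messages of the round. For every set $I$ containing at least one third of the group, the multiset of messages sent by $I$ is $(\epsilon,\delta)$-DP.
- *Local DP (LDP).* The analyzer sees the output of each randomizer, and each randomizer is $(\epsilon,\delta)$-DP.

For $T=1$, this is the robustness used by Zhang et al. (2026). We treat both models together by writing

$$N=n\epsilon\ \text{ for robust SDP},\qquad N=\sqrt n\,\epsilon\ \text{ for LDP}.$$

### 3.2 Problem Setup

**Assumption 1 (Model).** All samples are i.i.d. from $y=\langle x,\theta^*\rangle+\zeta$ with $\theta^*\in\Theta$. Given $x$, the noise $\zeta$ is centered and sub-Gaussian with variance proxy 1. The vector $x$ is centered with unknown covariance $\Sigma$. For a constant $K\ge2$,

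$$\|\Sigma^{-1/2}x\|_{\psi_2}\le K,\qquad \lambda_{\min}(\Sigma)\ge1/K,\qquad \lambda_{\max}(\Sigma_{S,S})\le K\ \text{ for all }|S|\le k.$$

The bound on $\lambda_{\min}$ is stronger than the restricted eigenvalue condition of Zhang et al. (2026), and it follows from their $\ell_\infty$ curvature condition. Our hard instances satisfy all three.

**Assumption 2 (Parameter range).**

$$0<\epsilon\le1,\qquad 0<\delta\le \frac{c}{nk^2},\qquad 1\le T\le\min\{k-1,L\},\qquad CkL\le m\le d,\qquad N\ge\sqrt m.$$

The interactive protocol of Zhang et al. (2026) also requires $m\gtrsim k\log d$ and $n\epsilon\gtrsim\sqrt m$. For our lower bound, the last two conditions can be replaced by $m\ge k$ and $d\ge5k$.

Let $\mathcal R_T=\inf\sup\mathbb E\|\hat\theta-\theta^*\|_2$, where the infimum is over $T$-round protocols and the supremum is over Assumption 1. Both bounds are stated through

$$\Psi_T(\lambda)=\sqrt{\frac km}\left[\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt d}{N}\Big\}+\lambda^T\right],\qquad \Lambda=CL^3 .$$

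## 4 The Limitations of Few Rounds

We hide the support in layers, so that a protocol can find at most one new layer per round.

**Definition 2 (Hard distribution).** Let $s=\lfloor k/(T+1)\rfloor$, $D=\lfloor d/(T+1)\rfloor$ and $\beta=c/L^2$. Fix weights

$$0\le b\le\beta/\sqrt m,\qquad 0\le a\le\beta/\sqrt{sm}.$$

Form a graph with a root, which is layer 0, and layers $1,\dots,T+1$ of $s$ vertices each. Join all pairs of vertices in consecutive layers, and call the edge set $G$. Edges at the root have weight $b$, and the others have weight $a$.

Fix disjoint blocks $B_1,\dots,B_{T+1}\subseteq[d]$ of size $D$. A *placement* $S$ assigns the root to $y$ and maps layer $t$ injectively onto a set $S_t\subseteq B_t$. We draw $S$ uniformly at random. For $H\subseteq G$, let $W_{H,S}$ be the weighted adjacency matrix of the placed edges of $H$. Let $P_{H,S}$ be the law of $m$ independent samples $(y,x)\sim\mathcal N(0,I+W_{H,S})$. The data are drawn from $P_{G,S}$.

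**Theorem 1.** *Let $k_1=\sqrt k$, and let $k_T=k^{3/2}$ for $T\ge2$. Under Assumption 2, in both privacy models,*

$$\mathcal R_T\ \ge\ \frac1\Lambda\,\Psi_T\!\left(\frac1\Lambda\sqrt{\frac km}\,\min\Big\{1,\frac d{k_TN}\Big\}\right).$$

The proof is in Appendix A. The obstacle is that, for large $k$, one record from $P_{G,S}$ is nearly singular with respect to pure noise, so pure noise cannot serve as a common reference law. Each single vertex, however, is too weak for one user to detect. We therefore delete edges one at a time and choose a new reference law for each edge.

**Proposition 1.** *Fix a round and a history. Let $\mathcal V(P)$ be the law of the analyzer's view in this round when the records are i.i.d. from $P$. Let $e\in H\subseteq G$, and fix the positions of all vertices other than the endpoints of $e$. Averaging over the remaining positions,*

$$\mathbb E\,d_{TV}\big(\mathcal V(P_{H,S}),\mathcal V(P_{H\setminus e,S})\big)\le Cn\delta+\begin{cases}CNb\sqrt{m/D}&\text{if $e$ touches the root},\\[2pt] CNa\sqrt m/D&\text{otherwise}.\end{cases}$$

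Thus detecting an edge with two unknown endpoints requires $N$ of order at least $d$. Below that level, the protocol must work outward from $y$, and after $T$ rounds it has not found layer $T+1$. The coefficients on that layer have norm about $(k/m)^{(T+1)/2}$.

## 5 Reaching the Floor

### 5.1 Upper Bound

Let $\mathcal B$ be the set of $2k$-sparse vectors of Euclidean norm at most 1. For a vector $u$ and a matrix $R$, define

$$\|u\|_\star=\max_{v\in\mathcal B}\langle v,u\rangle,\qquad \|R\|_\star=\max_{v,v'\in\mathcal B}v^\top Rv'.$$

Each user debiases a starting point with an approximate left inverse of their design matrix. The users also report the residual matrix, so that the analyzer can correct the remaining bias when $N>d$.

**Algorithm 1 (Private iterated debiasing).** Set $\mu=C_1\sqrt{kL/m}$ and $r=\mu\sqrt{d/k}$, where $C_1$ and $C_2$ below are large constants. Use groups of $n'=\lfloor n/T\rfloor$ users. Each user splits their record into two halves of size $m'=\lfloor m/2\rfloor$. For $t=1,\dots,T$:

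1. **Starting point.** If $t=1$, user $i$ lets $w_i$ be the least squares estimate over $\Theta$ on the first half. Otherwise $w_i=\theta_{t-1}$.
2. **Debiasing.** Let $(X_i,y_i)$ be the second half. Choose $A_i\in\mathbb R^{d\times m'}$ of least Frobenius norm such that its rows have norm at most $C_1/\sqrt m$ and $R_i=I-A_iX_i$ satisfies $\|R_i\|_\star\le\mu$. If there is none, set both $A_i$ and $R_i$ to zero. Let $u_i=w_i+A_i(y_i-X_iw_i)$.
3. **Averaging.** Project $\frac12\big(\frac{u_i}{C_2r},\,w_i,\,\frac{R_i}{r\sqrt d}\big)$ onto the Euclidean unit ball and submit it to the private averaging protocol of Lemma 4. Undoing the scaling gives noisy means $\hat u,\hat w,\tilde R$.
4. **Analyzer.** Let $\hat R$ be a point of $\{R:\|R\|_\star\le\mu\}$ nearest to $\tilde R$ in $\|\cdot\|_\star$. Broadcast
$$\theta_t\in\arg\min_{\theta\in\Theta}\|\hat u-\theta-\hat R(\hat w-\theta)\|_\star .$$

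If $N\ge\sqrt d$, output $\theta_T$. Otherwise output a point of $\Theta$ nearest to the first-round $\hat w$ in $\|\cdot\|_\star$.

**Theorem 2.** *Under Assumptions 1 and 2, in both privacy models, Algorithm 1 satisfies Definition 1 and*

$$\mathbb E\|\hat\theta-\theta^*\|_2\ \le\ \Lambda\,\Psi_T\!\left(\Lambda\sqrt{\frac km}\,\min\Big\{1,\frac dN\Big\}\right).$$

The proof is in Appendix B.

### 5.2 Minimax Rates

**Corollary 1.** *Fix $T$ and let Assumption 2 hold.*

*(i) If $N\le d/k_T$, then*

$$\mathcal R_T=\widetilde\Theta\left(\min\Big\{\sqrt{\frac km},\frac{\sqrt{dk}}{N\sqrt m}\Big\}+\Big(\frac km\Big)^{(T+1)/2}\right).$$

*(ii) If $k\le L^{O(1)}$, then with no upper limit on $N$,*

$$\mathcal R_T=\widetilde\Theta\left(\frac1{\sqrt{nm}}+\frac1{\sqrt m}\min\Big\{1,\frac{\sqrt d}N\Big\}+\frac1{m^{(T+1)/2}}\min\Big\{1,\frac dN\Big\}^T\right).$$

Both parts follow by comparing Theorems 1 and 2. In (i), the sampling term is dominated because $1/\sqrt n\le1/\sqrt N\le\min\{1,\sqrt d/N\}$.

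For one round and polylogarithmic $k$, the error beyond the sampling term has four phases.

| Range of $N$ | $N\le\sqrt d$ | $\sqrt d\le N\le\sqrt{dm}$ | $\sqrt{dm}\le N\le d$ | $N\ge d$ |
|---|---|---|---|---|
| Error | $\frac1{\sqrt m}$ | $\frac{\sqrt d}{N\sqrt m}$ | $\frac1m$ | $\frac d{Nm}$ |

The privacy term of Zhang et al. (2026, Theorem 5) describes the second phase only. The last two phases come from the unknown covariance: if $\Sigma$ were public, the choice $A_i=\Sigma^{-1}X_i^\top/m'$ would make $u_i$ exactly unbiased.

## 6 Conclusion

Without a beta-min condition, user-level private sparse regression has an error floor of $(k/m)^{(T+1)/2}$. Adding users does not lower it until $N$ exceeds $d/k_T$, while each further round lowers it by $\sqrt{k/m}$.

Three questions remain open. For $N>d/k_T$, our bounds differ by a factor of up to $k_T^{\,T}$, which is $\sqrt k$ for one round. Algorithm 1 searches over supports, so it takes time exponential in $k$. Finally, the lower bound does not cover protocols in which a user speaks in several rounds.

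## A Omitted Proofs in Section 4

### A.1 Proof of Proposition 1

We first bound what one round can distinguish.

**Lemma 1.** *Let $Q$ be a law on records. For $v$ in a finite set $V$, let $P_v,P'_v$ have densities $f_v,f'_v$ with respect to $Q$. Suppose that:*

*(a) the functions $f_v-f_v'$ are pairwise orthogonal in $L_2(Q)$ and have norm at most $\alpha$;*

*(b) $P_v$ and $P_v'$ are within total variation $\tau$ of laws $\tilde P_v$ and $\tilde P'_v$ whose densities lie in $[3/4,5/4]$.*

*Then, for every round and history,*

$$\frac1{|V|}\sum_vd_{TV}\big(\mathcal V(P_v),\mathcal V(P'_v)\big)\le C\Big(\frac{N\alpha}{\sqrt{|V|}}+n\delta+n\tau\Big).$$

*Proof.* **One randomizer.** Let $\mathcal K$ be a $(2\epsilon,0)$-DP map on single records. Write $1+\phi_o(z)$ for the density of $\mathcal K(z)$ with respect to $\mathcal KQ$ at output $o$. It lies in $[e^{-2\epsilon},e^{2\epsilon}]$, so $|\phi_o|\le7\epsilon$.

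The density of $\mathcal KP_v-\mathcal KP'_v$ at $o$ is $\langle\phi_o,f_v-f'_v\rangle$, and that of $\mathcal KP_v'$ is at least $e^{-2}$. Bessel's inequality gives $\sum_v\langle\phi_o,f_v-f'_v\rangle^2\le49\epsilon^2\alpha^2$. Hence

$$\frac1{|V|}\sum_v\chi^2(\mathcal KP_v\,\|\,\mathcal KP'_v)\le\frac{C\epsilon^2\alpha^2}{|V|}.\tag{1}$$

For every $(\epsilon,\delta)$-DP map on single records, there is a $(2\epsilon,0)$-DP map within total variation $\delta$ of it on every input (Cheu and Ullman, 2021, Lemma 3.7). So every $(\epsilon,\delta)$-DP map satisfies

$$\frac1{|V|}\sum_vd_{TV}(\mathcal KP_v,\mathcal KP'_v)\le\eta:=\frac{C\epsilon\alpha}{\sqrt{|V|}}+2\delta.\tag{2}$$

**Local model.** Replace all randomizers by pure ones, at a cost of $2n\delta$. The KL divergence adds over users and is bounded by $\chi^2$. By (1) and the inequalities of Pinsker and Jensen, the remaining average distance is at most $C\sqrt n\,\epsilon\alpha/\sqrt{|V|}$.

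**Shuffled model.** Let the group have $g\le n$ users. Replace $P_v,P'_v$ by $\tilde P_v,\tilde P'_v$ at a cost of $2n\tau$, and then switch the users from $\tilde P_v$ to $\tilde P_v'$ one at a time.

Consider the step that switches user $i$. By (b), each other user has a law $\frac34Q+\frac14P^\circ$ with $dP^\circ/dQ\le2$. Call a user *null* if their record comes from the first component. The law of the set of null users does not depend on $v$, and its size is $Z\sim\mathrm{Bin}(g-1,3/4)$. Condition on this set.

Choose a set $I$ of $\lceil g/3\rceil-1\le(g-1)/3$ other users with as many null users as possible. It contains $J=(|I|-Z)_+$ non-null users, so the records $z$ of $I$ have joint density at most $2^J$ with respect to $Q^{\otimes I}$.

For fixed $z$, robustness shows that the multiset of messages of $I\cup\{i\}$ is an $(\epsilon,\delta)$-DP map $\mathcal K_z$ of user $i$'s record. This map does not depend on $v$. The remaining messages are independent of these and have the same law on both sides of the step. The step therefore costs at most

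$$2^J\,\mathbb E_{z\sim Q^{\otimes I}}\big[d_{TV}(\mathcal K_zP_v,\mathcal K_zP'_v)+2\tau\big].$$

By (2), the average over $v$ is at most $2^J(\eta+2\tau)$. Finally,

$$\mathbb E\,2^J\le1+2^{(g-1)/3}\,\mathbb E\,2^{-Z}=1+\big(2^{1/3}\cdot\tfrac58\big)^{g-1}\le2 .$$

Summing over the $g$ steps proves the lemma. ∎

The next lemma supplies $\alpha$ and $\tau$ for Gaussian records.

**Lemma 2.** *Let $\Gamma_0,\Gamma,\Gamma'$ be covariance matrices with eigenvalues in $[1/2,3/2]$. Suppose that $\Gamma$ and $\Gamma'$ are within Frobenius distance $3\beta/\sqrt m$ of $\Gamma_0$. Let $f,f'$ be the densities of $\mathcal N(0,\Gamma)^{\otimes m}$ and $\mathcal N(0,\Gamma')^{\otimes m}$ with respect to $Q=\mathcal N(0,\Gamma_0)^{\otimes m}$. Then*

$$\|f-f'\|_{L_2(Q)}\le C\sqrt m\,\|\Gamma-\Gamma'\|_F,$$

*and both laws satisfy condition (b) of Lemma 1 with $\tau=\delta$.*

*Proof.* Let $\Delta=\Gamma-\Gamma'$. For $u\in[0,1]$, let $\Gamma(u)=\Gamma'+u\Delta$ and $E(u)=\Gamma(u)^{-1}\Delta\Gamma(u)^{-1}$. Differentiating the log-density of the samples $z_1,\dots,z_m$ in $u$ gives

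$$\log\frac f{f'}=\frac12\int_0^1\Big[\sum_{l=1}^m\big\langle E(u),z_lz_l^\top-\Gamma_0\big\rangle+m\big\langle E(u),\Gamma_0-\Gamma(u)\big\rangle\Big]du .$$

Under $Q$, the sum is a linear combination of independent centered $\chi^2_1$ variables. Its coefficient vector has Euclidean norm at most $C\sqrt m\|\Delta\|_F$, so its $\psi_1$-norm is at most $C\sqrt m\|\Delta\|_F$. The other term is deterministic and has absolute value at most $C\beta\sqrt m\|\Delta\|_F$. Thus

$$\|\log(f/f')\|_{\psi_1}\le C\sqrt m\,\|\Delta\|_F .$$

Taking $\Gamma'=\Gamma_0$ gives $\|\log f\|_{\psi_1}\le C\beta\le1/4$, so $\mathbb E_Qf^4\le2$. The same holds for $f'$. The first claim now follows from $|f-f'|\le(f+f')|\log(f/f')|$ and the Cauchy–Schwarz inequality.

For the second claim, let $P=fQ$ and $\mathcal E=\{|f-1|>1/8\}$. Then $Q(\mathcal E)\le2e^{-1/(C\beta)}$ and $P(\mathcal E)\le\|f\|_{L_2(Q)}\,Q(\mathcal E)^{1/2}$. By the choice of $\beta$, both are at most $e^{-L}\le\delta\le1/8$. The function

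$$\tilde f=f\,\mathbf 1_{\mathcal E^c}+\mathbf 1_{\mathcal E}+P(\mathcal E)-Q(\mathcal E)$$

integrates to one, lies in $[3/4,5/4]$, and satisfies $\|\tilde f-f\|_{L_1(Q)}\le2\delta$. The same construction applies to $f'$. ∎

*Proof of Proposition 1.* The edges at the root form a star, and the other edges have row sums at most $2as$. So for every edge set $H$,

$$\|W_{H,S}\|_2\le b\sqrt s+2as\le3\beta\le1/2.\tag{3}$$

Suppose that $e$ does not touch the root. Its endpoints lie in different blocks. Their position $v=(h,j)$ is uniform on the set $V$ of pairs of unoccupied coordinates, and $|V|=(D-s+1)^2\ge D^2/4$. Let $P_v=P_{H,S}$ and $P'_v=P_{H\setminus e,S}$. Let $Q$ be the law obtained by deleting from $H$ every edge at either endpoint of $e$. This law does not depend on $v$.

The squared edge weights at any non-root vertex sum to at most $2\beta^2/m$. Hence the covariances of $P_v$ and $P'_v$ are within Frobenius distance $\sqrt8\,\beta/\sqrt m$ of that of $Q$. They differ from each other by $\sqrt2\,a$. Lemma 2 gives $\alpha=Ca\sqrt m$ and $\tau=\delta$.

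It remains to check orthogonality. Among the unoccupied columns of the design matrix, $f_v-f'_v$ depends only on columns $h$ and $j$. After removing column $h$, the laws $P_v$ and $P'_v$ coincide. So under $Q$, the function $f_v-f'_v$ has conditional mean zero given everything except column $h$. The same holds for column $j$. If $v'\ne v$, then $f_{v'}-f'_{v'}$ does not depend on at least one of these two columns, and the inner product vanishes. Lemma 1 now gives the claim.

If $e$ touches the root, let $v=j$ be the position of its other endpoint, and obtain $Q$ by deleting the edges at that endpoint only. The same argument applies with $|V|=D-s+1$ and $\alpha=Cb\sqrt m$. ∎

### A.2 Proof of Theorem 1

**The regression vector.** Under $P_{G,S}$, we have $\theta^*=\Sigma^{-1}\mathbb E[xy]=b\,\Sigma^{-1}\mathbf 1_{S_1}$. The noise is Gaussian, independent of $x$, and has variance at most 1. By (3), the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$ and $\|\theta^*\|_2\le2b\sqrt s\le1$.

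The span of $\mathbf 1_{S_1},\dots,\mathbf 1_{S_{T+1}}$ is invariant under $\Sigma$. On it, $\Sigma$ acts as the tridiagonal matrix $F$ with diagonal entries 1 and neighboring entries $as$. Therefore $\theta^*=\sum_t\gamma_t\mathbf 1_{S_t}$ with $\gamma=bF^{-1}e_1$. This vector is $k$-sparse, so Assumption 1 holds. By Cramer's rule and Hadamard's inequality $0<\det F\le1$,

$$|\gamma_{T+1}|=\frac{b(as)^T}{\det F}\ge b(as)^T.\tag{4}$$

**Reference runs.** A *reference run* executes the protocol with records from $P_{H_t,S}$ in round $t$, for chosen edge sets $H_1,\dots,H_T$. Its *cost* is the total variation distance between its transcript and the true transcript, averaged over $S$.

Consider the hybrids that follow the reference run for some number of rounds and use $P_{G,S}$ afterwards. The triangle inequality gives

$$\text{cost}\le\sum_{t=1}^T\mathbb E\,d_{TV}\big(\mathcal V(P_{G,S}),\mathcal V(P_{H_t,S})\big).\tag{5}$$

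The $t$-th expectation is over $S$ and the history of the *reference* run before round $t$.

Call a vertex *hidden* if there is a reference run of cost at most $1/4$ in which no $H_t$ has an edge at that vertex.

**Lemma 3.** *If all vertices of layer $\ell$ are hidden, then $\mathbb E\|\hat\theta-\theta^*\|_2\ge|\gamma_\ell|\sqrt s/3$, where the expectation includes $S$.*

*Proof.* Let $\hat S$ consist of the $s$ coordinates of $B_\ell$ with the largest $|\hat\theta_j|$. Fix a vertex of layer $\ell$. In its reference run, given the other positions and the transcript, its position is uniform on $D-s+1\ge4s$ coordinates. It lies in $\hat S$ with probability at most $1/4$ in that run, and hence at most $1/2$ in the true run. So $Y=|S_\ell\setminus\hat S|$ has mean at least $s/2$.

Pair each $j\in S_\ell\setminus\hat S$ with a distinct $j'\in\hat S\setminus S_\ell$. Since $|\hat\theta_{j'}|\ge|\hat\theta_j|$, the pair contributes at least $\gamma_\ell^2/2$ to the squared error. Thus $\|\hat\theta-\theta^*\|_2\ge|\gamma_\ell|\sqrt{Y/2}\ge|\gamma_\ell|Y/\sqrt{2s}$. Taking expectations gives the claim. ∎

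*Proof of Theorem 1.* It suffices to prove the three terms separately. The term $\sqrt{k/(nm)}$ holds without privacy (Raskutti et al., 2011). For the others, we use $k/(4T)\le s\le k/T$ and $D\ge d/(4T)$. Since $T\le L$, we also have $\beta\sqrt{s/m}\ge9\Lambda^{-1}\sqrt{k/m}$.

**The second term.** Take $a=0$ and $b=\frac\beta{\sqrt m}\min\{1,\sqrt d/N\}$, so that $\gamma_1=b$. Edges of weight zero can be discarded. For a vertex of layer 1, let every $H_t$ omit its edge to the root.

Given the other positions, the position of this vertex is independent of the reference history. Proposition 1 and (5) bound the cost by

$$CT\big(n\delta+Nb\sqrt{m/D}\big)\le C\big(kn\delta+\beta T^{3/2}\big)\le1/4 .$$

Lemma 3 gives error at least $b\sqrt s/3$, which is the second term.

**The third term for $T\ge2$.** Take

$$b=\frac\beta{\sqrt m},\qquad a=\frac\beta{\sqrt{sm}}\min\Big\{1,\frac d{k_TN}\Big\}.\tag{6}$$

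Let $H_t$ consist of the edges among layers $0,\dots,t$. No $H_t$ touches layer $T+1$. Moreover, the reference history before round $t$ depends only on the positions of layers $1,\dots,t-1$.

The set $G\setminus H_t$ has at most $Ts^2$ edges, each with both endpoints in layers $t$ and above. Given the history and all other positions, the endpoints of such an edge are still uniform. So we may delete these edges one at a time and apply Proposition 1 to each. By (5), the cost is at most

$$CT^2s^2\Big(n\delta+\frac{Na\sqrt m}D\Big)\le C\big(k^2n\delta+\beta T^3(s/k)^{3/2}\big)\le C\big(k^2n\delta+\beta T^{3/2}\big)\le\frac14 .$$

Hence layer $T+1$ is hidden. By Lemma 3 and (4), the error is at least

$$\frac{\sqrt s}3\,b(as)^T=\frac13\,\beta\sqrt{\frac sm}\left(\beta\sqrt{\frac sm}\,\min\Big\{1,\frac d{k_TN}\Big\}\right)^T.\tag{7}$$

**The third term for $T=1$.** Use (6) with $k_1=\sqrt k$. The history now consists only of public randomness. For a vertex of layer 2, let $H_1$ omit just the $s$ edges at that vertex. The cost is at most $Cs(n\delta+Na\sqrt m/D)\le C(kn\delta+\beta)\le1/4$, so (7) holds again. ∎

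## B Omitted Proofs in Section 5

In this appendix, "with high probability" means with probability at least $1-e^{-5L}$.

We use four facts about $\|\cdot\|_\star$:

- $\|u\|_\star\le\sqrt{2k}\,\|u\|_\infty$, and $\|u\|_\star=\|u\|_2$ if $u$ is $2k$-sparse.
- $\|Rv\|_\star\le\|R\|_\star$ for every $v$ in the convex hull of $\mathcal B$.
- $\|u\|_2\le\sqrt{d/k}\,\|u\|_\star$, by splitting $[d]$ into at most $d/k$ sets of size at most $2k$. So if $\|R\|_\star\le\mu$, the rows of $R$ have norm at most $r$, and $\|R\|_F\le r\sqrt d$.
- $\|R\|_\star\le2\max v^\top Rv'$, where the maximum is over a fixed set of at most $(9d)^{4k}$ pairs from $\mathcal B$. This follows by taking a $1/4$-net on each support.

### B.1 Private Averaging and Local Estimates

The averaging step is a standard use of binomial noise; see also Cheu et al. (2022).

**Lemma 4.** *Suppose that $n'=\lfloor n/T\rfloor$ users hold vectors in the unit ball of $\mathbb R^{q}$, where $d\le q\le3d^2$. In both models, one private round returns their mean plus an error $\xi$. Given the inputs, the coordinates of $\xi$ are independent, centered and sub-Gaussian with scale at most $\nu=CL^{3/2}/N$.*

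*Proof.* We use Lemma 1 of Zhang et al. (2026). It states that adding independent $\mathrm{Bin}(M,1/2)$ noise to each coordinate of a query in $\mathbb Z^q$ with $\ell_2$ sensitivity at most $\Delta$ is $(\epsilon,\delta)$-DP, provided that

$$\Delta\ge\sqrt q\,\epsilon,\qquad \epsilon\le\log(2q/\delta),\qquad M\ge32\Delta^2\log(2q/\delta)/\epsilon^2 .$$

Let $p=\lceil\sqrt{qn'}\rceil$ and $\Delta=4p$, and let $M$ be the least integer allowed above. Then $M\ge n'$. Set $M'=M$ for LDP and $M'=\lceil3M/n'\rceil$ for robust SDP.

Each user multiplies their vector by $p$ and rounds its coordinates to integers, independently and without bias. The result $z$ has entries in $[-p,p]$ and norm at most $p+\sqrt q\le2p$. For each $j\in[q]$, the user sends $z_j+p+\mathrm{Bin}(M',1/2)$ copies of the symbol $j$.

A multiset of messages is determined by its counts. One user under LDP, or any third of the group under SDP, contributes at least $M$ trials per coordinate. Conditioning on the roundings and applying the cited lemma proves privacy.

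The analyzer subtracts the known offsets and divides by $n'p$. By Hoeffding's lemma, each coordinate of the error has variance proxy $(M'+1)/(4n'p^2)\le CT^2L/N^2\le\nu^2$. ∎

**Lemma 5.** *For each user, with high probability, Step 2 of Algorithm 1 is feasible and the least squares estimate over $\Theta$ on the first half is within $\mu$ of $\theta^*$.*

*Proof.* Let $X$ be the design of either half, $\zeta$ its noise vector, and $\hat\Sigma=X^\top X/m'$. For $v\in\mathcal B$, Assumption 1 bounds the $\psi_2$-norms of $\langle v,x\rangle$ and $\langle\Sigma^{-1}v,x\rangle$ by $\sqrt2K^{3/2}$. Bernstein's inequality and a union bound, using $m\ge CkL$, give with high probability

$$\|I-\Sigma^{-1}\hat\Sigma\|_\star+\|\hat\Sigma-\Sigma\|_\star\le C\sqrt{\frac{kL}m},\qquad \max_j(\Sigma^{-1}\hat\Sigma\Sigma^{-1})_{jj}\le C,\qquad \Big\|\frac{X^\top\zeta}{m'}\Big\|_\infty\le C\sqrt{\frac Lm}.$$

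So $A=\Sigma^{-1}X^\top/m'$ is feasible when $C_1$ is large. The least squares error $h$ is $2k$-sparse and satisfies

$$\frac{\|h\|_2^2}{2K}\le h^\top\hat\Sigma h\le\frac2{m'}\langle X^\top\zeta,h\rangle\le C\sqrt{\frac{kL}m}\,\|h\|_2 .$$

Hence $\|h\|_2\le\mu$. ∎

### B.2 Proof of Theorem 2

Privacy follows from Lemma 4, because every submitted vector lies in the unit ball. For the error, note that Assumption 2 gives $\mu\le1/16$ and $r\ge1$.

**The projection is inactive.** When Step 2 is feasible,

$$u_i=\theta^*+A_i\zeta_i+R_i(w_i-\theta^*).\tag{8}$$

The matrix $A_i$ depends only on $X_i$. Given $X_i$, each coordinate of $A_i\zeta_i$ is centered and sub-Gaussian with scale $C_1/\sqrt m$. So $\|A_i\zeta_i\|_2\le Cr$ with high probability. Since $w_i-\theta^*\in2\mathcal B$, we also have $\|R_i(w_i-\theta^*)\|_2\le2r$. Hence $\|u_i\|_2\le C_2r$. Together with $\|w_i\|_2\le1$ and $\|R_i\|_F\le r\sqrt d$, this shows that the projection in Step 3 changes nothing.

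Write a bar for the average over a group. Then

$$\hat u=\bar u+\xi_u,\qquad \hat w=\bar w+\xi_w,\qquad \tilde R=\bar R+\xi_R.$$

Given the inputs, the three errors are independent, with coordinate scales $Cr\nu$, $C\nu$ and $Cr\sqrt d\,\nu$.

**Reduction to a residual.** Let $\varrho=\hat u-\theta^*-\hat R(\hat w-\theta^*)$. The objective in Step 4 equals $\|\varrho-(I-\hat R)(\theta-\theta^*)\|_\star$. By optimality, $\|(I-\hat R)(\theta_t-\theta^*)\|_\star\le2\|\varrho\|_\star$. Since $\theta_t-\theta^*$ is $2k$-sparse and $\|\hat R\|_\star\le1/2$,

$$\eta_t:=\|\theta_t-\theta^*\|_2\le4\|\varrho\|_\star.\tag{9}$$

By (8),

$$\varrho=(\xi_u-\hat R\xi_w)+\frac1{n'}\sum_iA_i\zeta_i+\frac1{n'}\sum_i(R_i-\bar R)w_i+(\bar R-\hat R)(\bar w-\theta^*).$$

We bound these four terms, each with high probability.

*Privacy noise.* Given the inputs, $\hat R$ is independent of $\xi_w$ and has rows of norm at most $r$. So each coordinate of $\xi_u-\hat R\xi_w$ has scale $Cr\nu$, and

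$$\|\xi_u-\hat R\xi_w\|_\star\le C\sqrt{kL}\,r\nu\le C\mu L^2\sqrt d/N .$$

*Regression noise.* Given the designs, each coordinate of the second term is centered with scale $C_1/\sqrt{mn'}$. Its $\star$-norm is at most $C\mu/\sqrt{n'}$.

*Variation of the starting points.* The third term is zero for $t\ge2$. For $t=1$, replace $w_i$ by $\theta^*$ whenever $\|w_i-\theta^*\|_2>\mu$. This changes nothing on the event of Lemma 5. The modified $w_i$ are i.i.d. and independent of all the matrices $R_j$, because they come from the other half of the data.

Since $\sum_i(R_i-\bar R)=0$, the term equals the average of $z_i=(R_i-\bar R)(w_i-\mathbb Ew_i)$. Given the matrices, the $z_i$ are independent and centered, with $\|z_i\|_\star\le4\mu^2$. Write $z_i=z'_i+z''_i$, where $z_i'$ keeps the $2k$ entries of largest magnitude. Then $\|z'_i\|_2\le4\mu^2$ and $\|z_i''\|_\infty\le4\mu^2/\sqrt{2k}$.

Center both parts. The mean of $n'$ independent centered vectors of Euclidean norm at most $B$ has norm exceeding $x$ with probability at most $2e^{-n'x^2/(2B^2)}$ (Pinelis, 1994). Apply this to the first part and to each coordinate of the second part. The result is $\|\bar z\|_\star\le C\mu^2\sqrt{L/n'}$.

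*Remaining bias.* A union bound over the net gives $\|\xi_R\|_\star\le C\sqrt{kL}\,r\sqrt d\,\nu\le C\mu L^2d/N$. Since $\|\bar R\|_\star\le\mu$, the choice of $\hat R$ gives

$$\|\bar R-\hat R\|_\star\le2\min\{\mu,\|\xi_R\|_\star\}\le\frac\rho4,\qquad \rho:=8\mu\min\Big\{1,\frac{CL^2d}N\Big\}\le\frac12 .$$

Set $\eta_0=\mu$. In every round, $\bar w-\theta^*$ lies in $\eta_{t-1}$ times the convex hull of $\mathcal B$. So the fourth term has $\star$-norm at most $\rho\,\eta_{t-1}/4$.

**Combining the bounds.** By (9) and $n'\ge n/(2L)$,

$$\eta_t\le\omega+\rho\,\eta_{t-1},\qquad \omega=C\mu\Big(\frac{L^2\sqrt d}N+\frac L{\sqrt n}\Big).$$

Therefore $\eta_T\le2\omega+\rho^T\mu$. This is the stated bound when $N\ge\sqrt d$.

When $N<\sqrt d$, the output is a point of $\Theta$ nearest to the first-round $\hat w$. Using $N\ge\sqrt m$, its error is at most

$$2\|\hat w-\theta^*\|_\star\le2\mu+C\sqrt{kL}\,\nu\le CL^2\sqrt{k/m}.$$

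All the events above hold together except with probability $Cne^{-5L}$. The error is always at most 2, so their failure adds less than $\sqrt{k/(nm)}$ to the expectation. ∎
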